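\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The quantum dynamic capacity formula at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic capacity region of a quantum channel collects all rates at which it can trade bits, qubits, and ebits. Wilde and Hsieh reduced its computation to one weighted entropic formula, showed that this formula is additive for Hadamard and erasure channels, and asked for examples of a different kind. We prove additivity for every channel of fixed dimensions with sufficiently small error probability $\epsilon$, in all directions of the trade-off outside a cone of width $O(\epsilon\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ around the direction of the classical capacity. For the qubit depolarizing channel, this determines the region exactly away from the classical-capacity end of the trade-off, and the excluded portion of the trade-off curves shrinks to zero with the noise. For the amplitude damping channel with damping probability below an absolute constant, which we do not compute, we remove the exception and obtain the entire region in closed form. Some exception is necessary in general: channels built from dephasing and erasure, with arbitrarily small $\epsilon$, are superadditive in a direction at distance of order $\epsilon$ from that of the classical capacity.
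\end{abstract}

\section{Introduction}

A noisy quantum channel can carry bits, carry qubits, or establish entanglement, and it can produce more of one resource if the others may be spent. A basic goal of quantum Shannon theory is to find all of these exchange rates. The two-resource trade-offs of Shor \cite{Shor} and of Devetak and Shor \cite{DS} are slices of a three-dimensional object, the dynamic capacity region of Hsieh and Wilde \cite{HW}.

The known description of this region involves arbitrarily many channel uses. Wilde and Hsieh \cite{WH} showed that one use suffices whenever their ``quantum dynamic capacity formula'' is additive. Extending Ref.~\cite{BHTW}, they established additivity for Hadamard and erasure channels. They conjectured it for hybrids of the two, and asked for additive channels of some other type. Additivity fails in general, even for channels with an additive classical capacity \cite{ZZS,ZZHS}, and the dephrasure channel is a hybrid for which it fails at high noise \cite{LLS}. Closeness to a Hadamard channel gives approximate bounds \cite{LKDW}. Amplitude damping shows the difficulty well. Its quantum and entanglement-assisted capacities have long been known \cite{GF}, and its classical capacity was found recently \cite{TZBW}, but to our knowledge the trade-off between them has remained open at every damping probability in $(0,1/2)$.

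Recent work settled the endpoints of the trade-off at low noise. Bhalerao \textit{et al.}~\cite{BLL} and Mao and Fang \cite{MF} proved that the quantum capacity is single-letter near the identity, and Zhang and Fang \cite{ZF} did the same for the classical capacity. These results leave the curve between the endpoints open. Along that curve an optimal code chooses among several competing mixed inputs, so a converse must rule out correlated mixtures of them as well as entangled inputs.

The present work has three aims: 1) to prove additivity for all channels of sufficiently low noise, outside a narrow cone of directions, 2) to determine the whole dynamic capacity region of sufficiently weak amplitude damping, and 3) to show that the exceptional cone cannot be removed in general. The first two answer the request of Wilde and Hsieh with a set of channels that has nonempty interior and with a standard physical example. The third shows that the low-noise theorems for the endpoints do not extend to the full region of every channel.

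The Hadamard proof conditions on a classical variable that lies between the receiver and the environment. A general low-noise channel has no such variable. We nevertheless condition on weak measurements of a random set of outputs, and bound the resulting error with two tools. The first is the test-transfer method of Refs.~\cite{BLL,MF}. We adapt it to compare the environment with a measurement of only a fraction $c\sim\sqrt\epsilon$ of the inputs. The second is the principle that conditioning on random coordinates removes correlations \cite{Mon,RT}, brought to quantum states in Ref.~\cite{BH}. We apply it at all scales at once, with respect to a potential that also measures the slack in the converse. The error is then $c^2\sim\epsilon$ times this potential, whereas the trade-off takes place on the scale $\epsilon\ln(1/\epsilon)$. This logarithmic margin gives exact additivity.

The paper is organized as follows. Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the general theorem and a single-use criterion for additivity. Sections~\ref{sec:corr} and~\ref{sec:converse} prove the criterion, and Section~\ref{sec:verify} deduces the theorem. Sections~\ref{sec:ad} and~\ref{sec:dep} treat amplitude damping and depolarizing noise. Section~\ref{sec:counter} gives the counterexample, and we close with open problems.

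\section{Definitions and notation}\label{sec:def}

Logarithms are natural, so one bit is $\ln2$. We write $H$ for entropy, $h$ for binary entropy, $D$ for relative entropy, and $\pi$ for the maximally mixed state. The total correlation of systems $E_j$, $j\in S$, is $\TC(E_S)\equiv\sum_{j\in S}H(E_j)-H(E_S)$. A channel $\cN$ has input $A$, output $B$, isometric extension $V$, environment $E$, and complementary channel $\cM$. We fix $d\ge\dim A,\dim B$. Constants named $K,K_0,K_1,\dots$, constants implicit in $O(\cdot)$, and the meaning of ``small'' depend only on $d$ unless stated otherwise.

An ensemble of input states with label $X$, each purified by a reference $R$, has three associated quantities:
\begin{align*}
I_1&\equiv I(RX;B)=H(B)+H(A|X)-H(E|X),\\
I_2&\equiv I(R\rangle BX)=H(B|X)-H(E|X),\\
I_3&\equiv I(X;B)+I(R\rangle BX)=H(B)-H(E|X).
\end{align*}
Let $(C,Q,E)$ be the net rates of classical communication, quantum communication, and entanglement, with negative values denoting consumption. The \emph{one-shot region} consists of the triples that satisfy
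\[
C+2Q\le I_1,\qquad Q+E\le I_2,\qquad C+Q+E\le I_3
\]
for some ensemble. By the dynamic capacity theorem \cite{HW,WH}, the capacity region is the closure of the union over $n$ of $1/n$ times the one-shot region of $\cN^{\otimes n}$.

For weights $\alpha,\beta\ge0$ with $s\equiv\alpha+\beta\le1$, define
\begin{align*}
G(\cN)&\equiv\max\ \alpha I_1+\beta I_2+(1-s)I_3\\
&=\max\ (1-\beta)H(B)+\alpha H(A|X)+\beta H(B|X)-H(E|X).
\end{align*}
This is a normalization of the formula of Ref.~\cite{WH}: $D_{\lambda,\mu}=G/\alpha$ with $\lambda=\beta/\alpha$ and $\mu=(1-s)/\alpha$. The cases $\alpha=1$, $\beta=1$, and $s=0$ give the entanglement-assisted capacity, the coherent information, and the Holevo information.

Ensembles of bounded size suffice by Carath\'eodory's theorem. In the coordinates $(C+2Q,Q+E,C+Q+E)$, the one-shot region is therefore closed, convex, and closed downward, and $G$ is its support function. It equals the capacity region exactly when $G(\cN^{\otimes n})=nG(\cN)$ for all $n$ and all weights. The inequality ``$\ge$'' always holds, by taking product ensembles.

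\begin{definition}
A channel $\cN$ is \emph{$\epsilon$-noisy} if it has Kraus operators $N_0,N_1,\dots$ with $\sum_{k\ge1}N_k^\dagger N_k\le\epsilon I$. A channel $\cM$ is \emph{$\epsilon$-quiet} if its output dimension is at most $d^2+1$ and some unit vector $|0\rangle$ satisfies $\langle0|\cM(\rho)|0\rangle\ge1-\epsilon$ for all states $\rho$. A state $\rho$ is \emph{$x$-regular} for $\cM$ if $\cM(\rho)\ge x\,\cM(I)$. Throughout, $L\equiv\ln(1/\epsilon)$.
\end{definition}

Every channel within diamond distance $\epsilon/d$ of an isometric channel is $\epsilon$-noisy, as the spectral decomposition of its Choi state shows. An $\epsilon$-noisy channel has an $\epsilon$-quiet complement. Hence, for every input,
\begin{equation}\label{eq:HE}
|H(B)-H(A)|\le H(E)=O(\epsilon L).
\end{equation}
The polar isometry $U$ of $N_0$ satisfies $\|N_0-U\|\le\epsilon$. For Hermitian $\delta$ and small $\epsilon$, it follows that
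\begin{equation}\label{eq:iso}
\|\cN(\delta)-U\delta U^\dagger\|_1\le3\epsilon\|\delta\|_1,\qquad\|\cN(\delta)\|_2\ge\tfrac12\|\delta\|_2 .
\end{equation}

Let $\{P_k\}$ be a Hilbert--Schmidt orthonormal basis of Hermitian operators on a system, and let $m$ be twice its size. The \emph{weak measurement} on that system has the $m$ elements $(I\pm P_k/2)/m$, which all lie between $I/2m$ and $3I/2m$. We denote it by $\Lambda=\{\Lambda_y\}$ on $A$ and by $\Pi=\{\Pi_z\}$ on $B$.

We need the following estimate, a version of which appears in Ref.~\cite{MF}.

\begin{lemma}\label{lem:mix}
Let $\cM$ be $\epsilon$-quiet with $\epsilon$ small, and let $\xi^0,\xi^1$ be states on $AR$ with the same marginal $\xi_R$. Let $J$ be a bit that equals one with probability $r\ge\epsilon$. If $\cM$ acts on $\xi^J$, then $I(J;ER)=O(r\epsilon L)$.
\end{lemma}

\begin{proof}
Each output $\sigma^j$ satisfies $\langle0|\sigma^j|0\rangle\ge(1-\epsilon)\xi_R$, so its root fidelity with $|0\rangle\langle0|\otimes\xi_R$ is at least $\sqrt{1-\epsilon}$. By the triangle inequality for the Bures angle, $\sigma^0$ and $\sigma^1$ have purifications with overlap at least $1-2\epsilon$. The mixture of these purifications has rank at most two, and the product of its two eigenvalues is at most $4r\epsilon$. Data processing gives $I(J;ER)\le h(8r\epsilon)=O(r\epsilon L)$.
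\end{proof}

\section{The low-noise additivity theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $d$ there are $K$ and $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\cN_1,\dots,\cN_n$ be $\epsilon$-noisy channels from $A$ to $B$. If
\begin{equation}\label{eq:range}
\alpha+\beta\ge K\,\frac{\epsilon\ln(1/\epsilon)}{\ln\ln(1/\epsilon)},
\end{equation}
then $G(\cN_1\otimes\dots\otimes\cN_n)=\sum_iG(\cN_i)$.
\end{theorem}

We first linearize the term $H(B)$. Fix an optimal ensemble for an $\epsilon$-noisy channel $\cN$, let $\bar\rho$ be its average, and set
\begin{align*}
\ell(\rho)&\equiv-(1-\beta)\Tr\cN(\rho)\ln\cN(\bar\rho),\\
f(\rho)&\equiv\alpha H(\rho)+\beta H(\cN(\rho))-H(\cM(\rho))+\ell(\rho).
\end{align*}

\begin{lemma}\label{lem:tangent}
For small $\epsilon$ and all weights:
(a) $\|\bar\rho-\pi\|_1^2=O(\epsilon L)$;
(b) $f(\rho)\le G(\cN)$ for all states, with equality on the members of the optimal ensemble;
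(c) $|\ell(\rho)-\ell(\rho')|=O(s+\epsilon L)$ for all states $\rho,\rho'$.
\end{lemma}

\begin{proof}
The ensemble $\{\pi\}$, concavity of entropy, and \eqref{eq:HE} give
\[
(1+\alpha)H(\pi)-O(\epsilon L)\le G(\cN)\le H(\bar\rho)+\alpha H(\pi)+O(\epsilon L).
\]
Pinsker's inequality yields (a). In particular $\bar\rho\ge I/2d$, so $\ell$ is finite.

The ensemble average of $f$ is $G(\cN)$. Adding a state $\rho$ to the ensemble with infinitesimal weight changes the objective at the rate $f(\rho)-G(\cN)$, which proves (b).

Finally, $-O(\epsilon L)\le f-\ell\le s\ln d$. Thus $\ell\le G(\cN)+O(\epsilon L)$ on all states, while $\ell(\bar\rho)\ge G(\cN)-s\ln d$. Since $\ell$ is linear and $\bar\rho\ge\rho/2d$ for every state $\rho$, (c) follows.
\end{proof}

The next criterion says that a quantitative form of (b), which involves one channel use, controls every blocklength.

\begin{proposition}\label{prop:crit}
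There is a constant $K_0\ge1$ with the following property. Let $\epsilon$ be small and $\sqrt{K_0\epsilon}\le x\le1/d$. Suppose that each of the $\epsilon$-noisy channels $\cN_1,\dots,\cN_n$ satisfies
\begin{multline}\label{eq:crit}
\Ex\big[\alpha H(\tilde\rho)+\beta H(\cN(\tilde\rho))\big]-H(\cM(\rho))+\ell(\rho)\\
\le G(\cN)-\frac{K_0\epsilon}{x^2}\,\Ex\|\tilde\rho-\rho\|_2^2-K_0\,x\epsilon L\;\mathbf 1[\rho\text{ is not $x$-regular}]
\end{multline}
for every finitely valued random state $\tilde\rho$, where $\rho=\Ex\tilde\rho$. Then $G(\bigotimes_i\cN_i)=\sum_iG(\cN_i)$.
\end{proposition}

We prove the proposition in two parts:
\begin{enumerate}
\item The total correlation of quiet environments is at most that of measurement outcomes on a sparse random set of inputs, plus a charge for each irregular marginal.
\item Conditioning at all scales makes the first of these terms of second order in the density of that set.
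\end{enumerate}

\section{Correlations in a quiet environment}\label{sec:corr}

\begin{lemma}\label{lem:tc}
There is a constant $K_1\ge1$ with the following property. Let $x\le1/d$ and $c\equiv K_1\sqrt\epsilon/x\le1/4$, with $\epsilon$ small. Let $\xi$ be a state on $A^n$, and let $E_j$ be the output of an $\epsilon$-quiet channel $\cM_j$ at site $j$. Let $T$ contain each site independently with probability $c$, and let $Y_T$ be the outcomes of measuring $\xi$ with $\Lambda$ on $T$. Then
\[
\TC(E^n)\le\Ex_T\TC(Y_T)+O(x\epsilon L)\,\#\{j:\xi_j\text{ is not $x$-regular for }\cM_j\}.
\]
\end{lemma}

The tensorization and testing steps below follow Lemmas~2.1 and~2.2 of Mao and Fang \cite{MF}. The single-site construction for a sparse measurement is what produces the density $c\sim\sqrt\epsilon$.

\begin{proof}
We first assume that all marginals are $x$-regular.

\emph{One site.} Drop the index $j$, put $\Sigma=\cM(\xi)$, and restrict $E$ to the support of $\Sigma$, which contains all outputs. For an arbitrary operator $F$ on $E$, define
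\[
\mathcal L(F)=\cM^\dagger(\Sigma^{-1/4}F\Sigma^{-1/4}),\quad a=\Tr\Sigma^{1/2}F,\quad F_0=F-a\Sigma^{1/2},\quad b=\|F_0\|_2 .
\]
Then $\|F\|_2^2=|a|^2+b^2$, $\mathcal L(F)=aI+\mathcal L(F_0)$, and $\Tr\xi\mathcal L(F_0)=0$.

For a state $\psi$, let $\Delta=\cM(\psi-\xi)$. Quietness gives $\|\Delta\|_1\le4\sqrt\epsilon$, and regularity gives $\pm\Delta\le\cM(I)\le\Sigma/x$. By the Cauchy--Schwarz inequality,
\[
|\Tr\psi\mathcal L(F_0)|^2\le b^2\,\Tr\big[\Delta\,\Sigma^{-1/2}\Delta\Sigma^{-1/2}\big]\le4b^2\sqrt\epsilon/x .
\]
For the outcome $y=(k,\pm)$ of $\Lambda$, set $t_y=\pm m\Tr P_k\mathcal L(F_0)$. These numbers are linear in $F$. For large enough $K_1$ they satisfy
\[
\sum_y(a+t_y)\Lambda_y=\mathcal L(F),\qquad\sum_yt_y\Tr\xi\Lambda_y=0,\qquad|t_y|^2\le\frac{cb^2}{100}.
\]

The sparse measurement has elements $O_\perp=(1-c)I$ and $O_y=c\Lambda_y$. Let $p_o=\Tr\xi O_o$, and let $W=\sum_o|o\rangle\otimes\sqrt{O_o}$, an isometry. Define positive semidefinite Hermitian forms in $F$ by
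\[
u_\perp=|a|^2+\frac{b^2}2,\qquad u_y=\Big|a+\frac{t_y}c\Big|^2+\frac{b^2}{4c}.
\]
With $\Omega\equiv\sum_y|a+t_y|^2\Lambda_y$, we claim that
\begin{equation}\label{eq:two}
\sum_op_ou_o\le\|F\|_2^2,\qquad W\Omega W^\dagger\le\sum_ou_o|o\rangle\langle o|\otimes I .
\end{equation}
The first sum is at most $|a|^2+b^2(\frac12+\frac14+\frac1{100})$. The second inequality is immediate if $b=0$, so let $b>0$.

Fix $y$ and abbreviate $w=u_\perp$, $u=u_y$, $t=t_y$. We have $|t|/c\le b/10\sqrt c\le\sqrt u/5$ and $b/2\sqrt c\le\sqrt u$. Hence
\[
|u-w|\le\frac{|t|}c\Big(2\sqrt u+\frac{|t|}c\Big)+\frac{b^2}{4c}\le0.72\,b\sqrt{u/c}.
\]
Expanding the squares now gives
\[
c(u-w)-\big(|a+t|^2-w\big)\ge\Big(\frac34-\frac c2\Big)b^2\ge(0.72\,b)^2\ge\frac{c(u-w)^2}u .
\]
This rearranges to $(1-c)/w+c/u\le2/w-|a+t|^2/w^2$. Multiplying by $\Lambda_y$ and summing over $y$, we get $\sum_oO_o/u_o\le2I/w-\Omega/w^2$. Therefore
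\[
\Omega^{1/2}\Big(\sum_oO_o/u_o\Big)\Omega^{1/2}\le2\Omega/w-\Omega^2/w^2\le I,
\]
which is equivalent to the second inequality in \eqref{eq:two}.

\emph{Many sites.} Take tensor products of $\Sigma$, $\mathcal L$, $W$, $p$, the functionals $a+t_y$, and the forms $u_o$. The first inequality in \eqref{eq:two} compares positive semidefinite forms, so it passes to tensor products.

For the second inequality, we replace the left side by the right side one site at a time. Fix the outcomes at all other sites. The form attached to those sites is a sum of squared moduli of linear functionals, and each functional maps $F$ to an operator at the remaining site. Apply \eqref{eq:two} to that operator, tensor with the positive operators at the other sites, and sum. Thus \eqref{eq:two} holds for every $F$ on $E^n$. We also have $\mathcal L(F)\mathcal L(F)^\dagger\le\Omega$, by the Schwarz inequality for the product measurement.

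\emph{Transfer of a test.} Let $0\le\Theta\le I$ act on $E^n$, and take $F=\Sigma^{1/4}\Theta\Sigma^{1/4}$. Then $\|F\|_2^2\le\Tr\Sigma\Theta$, and $\hat\Theta\equiv\mathcal L(F)=(\bigotimes_j\cM_j)^\dagger(\Theta)$ lies between $0$ and $I$. Let $P$ be the law of the sparse measurement on $\xi$. Split the inner product $\langle W\sqrt\xi,W\hat\Theta\sqrt\xi\rangle$ according to whether $u\ge\theta$ or $u<\theta$. Using $\|\hat\Theta\|\le1$ on the first part and \eqref{eq:two} on the second, and then Markov's inequality, we obtain
\[
\Tr\xi\hat\Theta\le\sqrt{P(u\ge\theta)}+\sqrt\theta,\qquad p(u\ge\theta)\le\theta^{-1}\Tr\Sigma\Theta .
\]

Apply these bounds to $\xi^{\otimes k}$ with $\theta=1/k$. The relative entropy of the output with respect to $\Sigma$ is $\TC(E^n)$. The quantum Stein lemma \cite{HP} thus supplies tests for which $P^{\otimes k}(u\ge\theta)\to1$ and $p^{\otimes k}(u\ge\theta)\le e^{-k\TC(E^n)+o(k)}$. Data processing to the indicator of this event gives
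\[
\TC(E^n)\le D(P\|p)=\Ex_T\TC(Y_T).
\]

\emph{Irregular sites.} At each irregular site $j$ in turn, replace the input by $\pi$ with probability $r=x\dim A$. The new marginal is at least $xI$, so it is regular. The replacement acts on the outcome $Y_j$ as local classical noise and cannot increase $\TC(Y_T)$.

Let $R$ denote the other environments and $J$ the indicator of replacement. The change in $\TC(E^n)$ equals the change in $I(E_j;R)$, and
\begin{align*}
I(E_j;R)_{\rm new}&\ge I(E_j;R|J)-I(J;E_jR)\\
&=(1-r)I(E_j;R)_{\rm old}-I(J;E_jR)\\
&\ge I(E_j;R)_{\rm old}-O(x\epsilon L).
\end{align*}
The first line is the chain rule. The second holds because replacement decouples the site. The third uses Lemma~\ref{lem:mix} and $I(E_j;R)\le2H(E_j)=O(\epsilon L)$.
\end{proof}

\section{Multi-scale converse proof}\label{sec:converse}

We now prove Proposition~\ref{prop:crit}, suppressing the site index on $\cN$, $\cM$, and $\ell$ where it is clear. It suffices to show that every state $\omega$ on $A^n$ satisfies
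\begin{equation}\label{eq:goal}
\alpha H(A^n)+\beta H(B^n)-H(E^n)+\sum_i\ell(\omega_i)\le\sum_iG(\cN_i).
\end{equation}
Indeed, for any ensemble, nonnegativity of relative entropy bounds $(1-\beta)$ times the entropy of the average output by the ensemble average of $\sum_i\ell(\omega_i)$.

\subsection{Chain rules in a random order}

Give the sites independent uniform times in $[0,1]$, and let $S_u$ be the set of sites with time at most $u$. Let $Z_j$ be the outcome of measuring $B_j$ with $\Pi$. On the input, this measurement has elements $\Gamma_z=\cN^\dagger(\Pi_z)$.

Let $\rho_i(u)$ be the state of $A_i$ conditioned on the set $S_u\setminus i$ and on the outcomes $Z_{S_u\setminus i}$. It is independent of the time of site $i$, and it is a martingale in $u$ with mean $\omega_i$. Our potential is the nondecreasing function
\[
\Phi(u)\equiv\sum_i\Ex\|\rho_i(u)\|_2^2 .
\]
For $u\le t$, its increment is $\Phi(t)-\Phi(u)=\sum_i\Ex\|\rho_i(t)-\rho_i(u)\|_2^2$.

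From now on, $t$ ranges over $1/2,1/4,1/8,\dots$, so that $\sum_tt=1$. The blocks $F_t=S_{2t}\setminus S_t$ almost surely partition the sites, and each site lies in $F_t$ with probability $t$. At scale $t$, we draw $u$ uniformly from $[t/4,t/2]$, and expectations include this choice.

Data processing and subadditivity give $H(A_{F_t}|A_{S_t})\le\sum_{i\in F_t}H(A_i|Z_{S_t})$, and likewise for $B$. By the chain rule over the blocks,
\begin{equation}\label{eq:AB}
\alpha H(A^n)+\beta H(B^n)\le\sum_tt\sum_i\Ex\big[\alpha H(\rho_i(t))+\beta H(\cN(\rho_i(t)))\big].
\end{equation}
For the environment we use the smaller set $S_u$:
\begin{align*}
H(E_{F_t}|E_{S_t})&\ge H(E_{S_{2t}}|Z_{S_u})-H(E_{S_t}|Z_{S_u})\\
&\ge\sum_{i\in F_t}H(E_i|Z_{S_u})-\TC(E_{S_{2t}}|Z_{S_u}).
\end{align*}
The first inequality holds because conditioning on $Z_{S_u}$ cannot raise a conditional entropy. The second applies subadditivity to $E_{S_t}$. With $\mathcal R_t\equiv\Ex\TC(E_{S_{2t}}|Z_{S_u})$, we conclude that
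\begin{equation}\label{eq:E}
H(E^n)\ge\sum_tt\sum_i\Ex H(\cM(\rho_i(u)))-\sum_t\mathcal R_t .
\end{equation}

\subsection{The conditioned environments remain quiet}

Fix the sets and the outcomes $Z_{S_u}$. Let $\xi$ be obtained from $\omega$ by applying $\sqrt{\Gamma_{z_j}}$ at each $j\in S_u$ and normalizing. The conditional state of the environments is the image of $\xi$ under a product channel. Its factor at an unmeasured site is $\cM$, and its factor at a site with outcome $z$ is
\[
\cM_z(\,\cdot\,)=\Tr_B\big[\Pi_zV\Gamma_z^{-1/2}(\,\cdot\,)\Gamma_z^{-1/2}V^\dagger\big].
\]
Both $\Pi_z$ and $\Gamma_z$ lie between $I/2m$ and $3I/2m$. Hence $\cM_z$ is $3\epsilon$-quiet and $\cM_z(I)\le3\cM(I)$.

At an unmeasured site, $\xi_j=\rho_j(u)$. At a measured site, $\xi_j$ is proportional to $\sqrt{\Gamma_z}\rho_j(u)\sqrt{\Gamma_z}$, so $\cM_z(\xi_j)\ge\frac13\cM(\rho_j(u))$. In both cases, $\xi_j$ is $(x/9)$-regular for its channel whenever $\rho_j(u)$ is $x$-regular for $\cM$.

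Apply Lemma~\ref{lem:tc} on $S_{2t}$ with parameters $3\epsilon$ and $x/9$. The density is $c=9K_1\sqrt{3\epsilon}/x$, which is as small as we like when $K_0$ is large. We get
\begin{equation}\label{eq:R}
\mathcal R_t\le\Ex\TC(Y_T|Z_{S_u})+O(x\epsilon L)\,t\,n_t,\qquad n_t\equiv\sum_i\Pr[\rho_i(u)\text{ is not $x$-regular}].
\end{equation}
Here $T$ contains each site of $S_{2t}$ independently with probability $c$. In terms of $\omega$, a site of $T\setminus S_u$ is measured with $\Lambda$. A site of $T\cap S_u$ is measured with $\Gamma\Lambda\equiv\{\sqrt{\Gamma_z}\Lambda_y\sqrt{\Gamma_z}\}_{z,y}$.

\subsection{The error is of second order}

For a measurement $O$ on $A$, a state $\rho$, and a traceless Hermitian $\delta$, let
\[
\mathcal I_O(\rho,\delta)\equiv\sum_o\frac{(\Tr\delta O_o)^2}{\Tr\rho O_o}.
\]
The elements of $\Lambda$ and $\Gamma\Lambda$ are bounded below by a constant multiple of $I$, so $\mathcal I_\Lambda$ and $\mathcal I_{\Gamma\Lambda}$ are $O(\|\delta\|_2^2)$. On the other hand, \eqref{eq:iso} gives $\mathcal I_\Gamma\ge\|\cN(\delta)\|_2^2/2m^2\ge\|\delta\|_2^2/8m^2$. Thus, for some constant $K_2$,
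\begin{equation}\label{eq:fisher}
\mathcal I_\Lambda\le K_2\mathcal I_\Gamma,\qquad\mathcal I_{\Gamma\Lambda}\le K_2\mathcal I_\Gamma .
\end{equation}

Fix $u$. Let $\rho_i'$ be the state of $A_i$ conditioned on $Z_{S_u\setminus i}$, $Y_{T\setminus i}$, and these two sets. Let $\hat Y_i$ be the full outcome at a site $i\in T$, namely $Y_i$ or $(Z_i,Y_i)$. Then
\begin{align}
\Ex\TC(Y_T|Z_{S_u})&\le\Ex\sum_{i\in T}I(Y_i;Y_{T\setminus i}|Z_{S_u})\notag\\
&\le\Ex\sum_{i\in T}I(\hat Y_i;Y_{T\setminus i}|Z_{S_u\setminus i})\notag\\
&\le O(ct)\sum_i\Ex\|\rho_i'-\rho_i(u)\|_2^2\notag\\
&=O(ct)\Big[\sum_i\Ex\|\rho_i'\|_2^2-\Phi(u)\Big].\label{eq:first}
\end{align}
The first two inequalities use the chain rule. The third bounds relative entropy by the $\chi^2$ divergence, which is $\mathcal I_\Lambda$ or $\mathcal I_{\Gamma\Lambda}$. It also uses that $i\in T$ with probability $2ct$, independently of the other sites. The equality holds because $\rho_i(u)$ is a conditional expectation of $\rho_i'$.

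We next show that the extra outcomes reveal no more than a slight increase of $u$:
\begin{equation}\label{eq:shift}
\sum_i\Ex\|\rho_i'\|_2^2\le\Phi(u+\Delta),\qquad\Delta\equiv2K_2ct .
\end{equation}
We take $K_0$ large enough that $\Delta\le t/2$.

On each side of \eqref{eq:shift}, the sites other than $i$ undergo a product measurement whose outcomes include the random choice of what to measure. On the left, a site is measured with $\Gamma$ with probability $u(1-c)$, with $\Lambda$ or $\Gamma\Lambda$ with total probability $2ct$, and otherwise not at all. On the right, it is measured with $\Gamma$ with probability $u+\Delta$. Call these single-site measurements $O$ and $O'$. By \eqref{eq:fisher}, $\mathcal I_O\le\mathcal I_{O'}$.

This ordering tensorizes, as the classical less-noisy order does \cite{MP}. To see it, note that the mean squared norm of the conditional state at site $i$ is
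\[
\sum_k\sum_{\mathbf o}\frac{[\Tr\omega(P_k\otimes O_{\mathbf o})]^2}{\Tr\omega(I\otimes O_{\mathbf o})}.
\]
Fix $k$ and all outcomes except the one at site $j$. The remaining sum is a positive multiple of
\[
\sum_o\frac{[\Tr(\kappa\rho+\delta)O_o]^2}{\Tr\rho O_o}=\kappa^2+\mathcal I_O(\rho,\delta).
\]
Here the multiple, the state $\rho$, the real number $\kappa$, and the traceless operator $\delta$ do not depend on the measurement at $j$. Replacing $O$ by $O'$ one site at a time proves \eqref{eq:shift}.

Averaging over $u$ supplies a second factor of $c$. Since $\Phi$ is nondecreasing,
\[
\frac4t\int_{t/4}^{t/2}[\Phi(u+\Delta)-\Phi(u)]\,du\le\frac{4\Delta}t\,[\Phi(t)-\Phi(t/4)].
\]
Put $\mathcal S\equiv\sum_tt\,[\Phi(t)-\Phi(t/2)]$, and observe that $\sum_tt\,[\Phi(t)-\Phi(t/4)]\le3\mathcal S$. Equations \eqref{eq:R}, \eqref{eq:first}, and \eqref{eq:shift} yield
\begin{equation}\label{eq:err}
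\sum_t\mathcal R_t\le O(\epsilon/x^2)\,\mathcal S+O(x\epsilon L)\sum_tt\,n_t ,
\end{equation}
with implicit constants that do not depend on $K_0$.

Finally, condition on $u$, $S_u\setminus i$, and $Z_{S_u\setminus i}$, and apply \eqref{eq:crit} with $\tilde\rho=\rho_i(t)$ and $\rho=\rho_i(u)$. We have $\Ex\ell(\rho_i(u))=\ell(\omega_i)$ and $\Phi(u)\le\Phi(t/2)$. By \eqref{eq:AB} and \eqref{eq:E}, the left side of \eqref{eq:goal} is therefore at most
\[
\sum_iG(\cN_i)-\frac{K_0\epsilon}{x^2}\,\mathcal S-K_0x\epsilon L\sum_tt\,n_t+\sum_t\mathcal R_t .
\]
For large enough $K_0$, the two negative terms absorb \eqref{eq:err}. This proves Proposition~\ref{prop:crit}.\qed

\section{Verifying the criterion for general low-noise channels}\label{sec:verify}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check \eqref{eq:crit} with $x=L^{-1/4}$. Its left side satisfies
\[
f(\rho)-\alpha\,\Ex D(\tilde\rho\|\rho)-\beta\,\Ex D(\cN(\tilde\rho)\|\cN(\rho))\le f(\rho)-\frac s8\,\Ex\|\tilde\rho-\rho\|_2^2 ,
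\]
by Pinsker's inequality and \eqref{eq:iso}. For small $\epsilon$, \eqref{eq:range} gives $s/8\ge K_0\epsilon\sqrt L=K_0\epsilon/x^2$. In view of Lemma~\ref{lem:tangent}(b), it remains to show that $f(\rho)\le G(\cN)-K_0x\epsilon L$ when $\rho$ is not $x$-regular.

Such a state does not dominate $xI$, so some pure state $\psi$ has $\Tr\psi\rho<x$. Let $\rho'=(1-x)\rho+x\psi$. Then
\begin{align*}
H(\cN(\rho'))-H(\cN(\rho))&\ge xD(\cN(\psi)\|\cN(\rho'))-x\ln d\\
&\ge x\Big[\frac12\ln\frac1{3x}-\ln2d\Big].
\end{align*}
The first inequality keeps one term of the Holevo information of the mixture. The second is data processing for the test $U\psi U^\dagger$. By \eqref{eq:iso}, this test accepts $\cN(\psi)$ with probability at least $1/2$ and $\cN(\rho')$ with probability at most $3x$. The same bound holds for $H(\rho')-H(\rho)$.

Lemma~\ref{lem:mix} and \eqref{eq:HE} give $H(\cM(\rho'))-H(\cM(\rho))\le O(x\epsilon L)$. Lemma~\ref{lem:tangent}(c) bounds the change in $\ell$ by $O(xs+x\epsilon L)$. Altogether,
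\[
G(\cN)-f(\rho)\ge f(\rho')-f(\rho)\ge x\Big[\frac s8\ln L-O(s)-O(\epsilon L)\Big].
\]
Under \eqref{eq:range}, this is at least $K_0x\epsilon L$ when $K$ is large and $\epsilon$ is small.
\end{proof}

\section{Single-letter dynamic capacity region for weak amplitude damping}\label{sec:ad}

The amplitude damping channel with damping probability $\gamma$ has Kraus operators
\[
N_0=|0\rangle\langle0|+\sqrt\eta\,|1\rangle\langle1|,\qquad N_1=\sqrt\gamma\,|0\rangle\langle1|,\qquad\eta\equiv1-\gamma .
\]
It is $\gamma$-noisy. Its complement is amplitude damping with $\gamma$ and $\eta$ exchanged. That channel is not entanglement-breaking for $\gamma>0$, so amplitude damping lies outside the Hadamard class. Let
\[
g(\delta)\equiv h\big((1-\sqrt{1-4\delta})/2\big)
\]
be the entropy of a qubit state with determinant $\delta$.

\begin{theorem}\label{thm:ad}
There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the dynamic capacity region of the amplitude damping channel equals its one-shot region. It consists of all $(C,Q,E)$ that satisfy
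\begin{align*}
C+2Q&\le h(\eta p)+g(\delta)-g(\gamma\delta+\gamma\eta p^2),\\
Q+E&\le g(\eta\delta+\gamma\eta p^2)-g(\gamma\delta+\gamma\eta p^2),\\
C+Q+E&\le h(\eta p)-g(\gamma\delta+\gamma\eta p^2)
\end{align*}
for some $p\in[0,1]$ and $\delta\in[0,p(1-p)]$.
\end{theorem}

The proof has two parts: 1) we verify the criterion for all weights, drawing the slack from the environment's entropy, and 2) we evaluate the one-shot region by a convexity argument.

Both parts use the following facts. A state with population $p=\langle1|\rho|1\rangle$ and determinant $\delta$ has
\begin{equation}\label{eq:det}
\det\cN(\rho)=\eta\delta+\gamma\eta p^2,\qquad\det\cM(\rho)=\gamma\delta+\gamma\eta p^2\le\gamma .
\end{equation}
Also, $g'(\delta)=\int_0^\infty(v^2+v+\delta)^{-1}dv$. Hence $g$ is increasing and concave, and $g'$ is log-convex.

\begin{lemma}\label{lem:ad}
For small $\gamma$ and all weights, amplitude damping satisfies \eqref{eq:crit} with $\epsilon=\gamma$ and $x=1/(100K_0)$.
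\end{lemma}

\begin{proof}
Applying the Pauli operator $\sigma_Z$ with probability $1/2$, and recording this choice in $X$, cannot lower the objective. We may thus take $\bar\rho$ diagonal, so that $\ell$ depends only on the population.

Let $\tilde\rho$ have population $\tilde p$ and determinant $\tilde\delta$. Put $v=\frac12\Ex\|\tilde\rho-\rho\|_2^2\ge\Var\tilde p$. Since $\det\rho=(1-\Tr\rho^2)/2$, we have $\det\rho=\Ex\tilde\delta+v$. There is therefore a state $\rho^\sharp$ with population $p=\Ex\tilde p$ and determinant
\[
\delta^\sharp=\Ex\tilde\delta+\gamma\Var\tilde p\le\det\rho-\eta v .
\]
By \eqref{eq:det}, $\det\cN(\rho^\sharp)=\Ex\det\cN(\tilde\rho)$. Concavity and monotonicity of $g$ give
\begin{equation}\label{eq:sharp}
H(\rho^\sharp)\ge\Ex H(\tilde\rho),\qquad H(\cN(\rho^\sharp))\ge\Ex H(\cN(\tilde\rho)).
\end{equation}
Moreover, $H(\cM(\rho))-H(\cM(\rho^\sharp))\ge g'(\gamma)\gamma\eta v\ge\gamma Lv/2$ for small $\gamma$. The left side of \eqref{eq:crit} is thus at most
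\[
f(\rho^\sharp)-\frac{\gamma L}4\,\Ex\|\tilde\rho-\rho\|_2^2 .
\]
Because $x$ is a constant, $\gamma L/4\ge K_0\gamma/x^2$ for small $\gamma$. It remains to show that $f(\rho^\sharp)\le G(\cN)-\gamma L/100$ when $\rho$ is not $x$-regular.

The operator $\cM(I)^{-1/2}\cM(\rho)\cM(I)^{-1/2}$ lies between $0$ and $I$ and has determinant at least $\eta p^2/2$. An irregular $\rho$ therefore has $p<1/5$, and so does $\rho^\sharp$.

Let $\sigma$ be any state with population below $1/5$. By Lemma~\ref{lem:tangent}, some member $\sigma^*$ of the optimal ensemble has population at least $2/5$ and $f(\sigma^*)=G(\cN)$. Apply the construction above to a uniform choice $\tilde\sigma$ from $\{\sigma,\sigma^*\}$, whose population has variance at least $1/100$. By \eqref{eq:det}, the resulting state $\sigma^\sharp$ satisfies
\[
\Ex\det\cM(\tilde\sigma)-\det\cM(\sigma^\sharp)\ge\gamma(1-2\gamma)/100 .
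\]
Since $g(\gamma y)=\gamma Ly+O(\gamma)$ uniformly in $y\in[0,1]$, it follows that $\Ex H(\cM(\tilde\sigma))-H(\cM(\sigma^\sharp))\ge\gamma L/200$ for small $\gamma$. Together with \eqref{eq:sharp}, this gives
\[
G(\cN)\ge f(\sigma^\sharp)\ge\tfrac12f(\sigma)+\tfrac12G(\cN)+\gamma L/200 .
\]
Taking $\sigma=\rho^\sharp$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:convex}
For $0<\tau\le1/3$, the function $\Psi_\tau(e,p)\equiv g\big(\tau g^{-1}(e)+\tau(1-\tau)p^2\big)$ is convex on the set $\{0\le p\le1,\ 0\le e\le h(p)\}$.
\end{lemma}

\begin{proof}
The function $\chi\equiv-g'/g''$ is increasing, because $g'$ is log-convex. Substituting $\delta=1/(4\cosh^2(\nu/2))$ gives $g'(\delta)=\nu\coth(\nu/2)$ and
\[
\frac\delta{\chi(\delta)}=\frac{\sinh\nu-\nu}{\nu(\cosh\nu-1)}.
\]
The ratios of corresponding Taylor coefficients on the right are $1/3,1/5,1/7,\dots$, so this quotient decreases in $\nu$ from the value $1/3$. Hence $\chi(\delta)/\delta$ is at least $3$ and decreases in $\delta$.

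Let $\delta=g^{-1}(e)$ and $y=\delta+(1-\tau)p^2$. In the interior of the domain, the Hessian of $\Psi_\tau$ is a positive diagonal matrix minus a rank-one matrix. It is positive semidefinite exactly when
\[
\chi(\tau y)/\tau\ge\chi(\delta)+2(1-\tau)p^2 .
\]
If $\tau y\le\delta$, the left side is at least $y\chi(\delta)/\delta\ge\chi(\delta)+3(1-\tau)p^2$. If $\tau y>\delta$, it exceeds $\chi(\delta)$ by at least
\[
(1/\tau-1)\chi(\tau y)\ge3(1-\tau)^2p^2\ge2(1-\tau)p^2 .
\]
Continuity extends convexity to the boundary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Lemma~\ref{lem:ad} and Proposition~\ref{prop:crit} show that the region is single-letter. We may assume $\gamma\le1/4$.

Take any ensemble, with mean population $p$. By \eqref{eq:det}, Lemma~\ref{lem:convex}, and concavity of entropy,
\[
\max\big\{\Psi_\gamma(H(A|X),p),\ \Psi_{\gamma/\eta}(H(B|X),\eta p)\big\}\le H(E|X)\le h(\gamma p)=\Psi_\gamma(h(p),p).
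\]
By continuity, some state $\rho$ with population $p$ has $H(\cM(\rho))=H(E|X)$. Since $\Psi_\tau$ strictly increases in its first argument, $H(\rho)\ge H(A|X)$ and $H(\cN(\rho))\ge H(B|X)$. Also, $H(B)\le h(\eta p)$.

The uniform ensemble $\{\rho,\sigma_Z\rho\,\sigma_Z\}$ is therefore at least as good for each of $I_1$, $I_2$, and $I_3$. Its three values are the bounds in the theorem, with $\delta=\det\rho$.
\end{proof}

\section{The dynamic capacity region of a depolarizing channel}\label{sec:dep}

The qubit depolarizing channel applies each nontrivial Pauli operator with probability $\epsilon/3$, so it is $\epsilon$-noisy. The next result translates \eqref{eq:range} from directions into rates.

\begin{corollary}\label{cor:dep}
For every $r>0$ there is $\epsilon_r>0$ such that the following holds for $\epsilon\le\epsilon_r$. A triple with $C+2Q\ge\ln2+r$ or $Q+E\ge r$ lies in the dynamic capacity region of the depolarizing channel if and only if it lies in the one-shot region.
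\end{corollary}

In particular, for such $\epsilon$ the bit--qubit trade-off curve of Ref.~\cite{DS} is single-letter at all qubit rates $Q\ge r$. The limited-entanglement curve of Ref.~\cite{Shor} is single-letter wherever the classical rate exceeds one bit by at least $r$.

\begin{proof}
Consider an input with Bloch vector $\mathbf b$. In the basis of Pauli errors, $\cM(\rho)$ has corner entry $1-\epsilon$, adjoining column $\sqrt{\epsilon(1-\epsilon)/3}\,\mathbf b$, and remaining block $O(\epsilon)$. Its largest eigenvalue is $1-\epsilon(1-|\mathbf b|^2/3)+O(\epsilon^2)$, so
\begin{equation}\label{eq:dep}
H(\cM(\rho))=\epsilon L\,(1-|\mathbf b|^2/3)+O(\epsilon).
\end{equation}
By Pauli covariance, every member of an optimal ensemble maximizes $f-\ell$. Suppose that \eqref{eq:range} fails. Comparing such a member with a pure state and using \eqref{eq:dep} gives $1-|\mathbf b|^2=O(1/\ln L)$. Every optimal ensemble then has $I_1\le\ln2+o(1)$ and $I_2\le o(1)$ as $\epsilon\to0$.

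Now let $\mathbf v=(C+2Q,Q+E,C+Q+E)$ be in the capacity region but outside the one-shot region. Let $\mathbf v'$ be the nearest point of the one-shot region in these coordinates. Then $\mathbf v-\mathbf v'=\theta\mathbf w$ for some $\theta>0$ and weights $\mathbf w=(\alpha,\beta,1-s)$, and $\mathbf w\cdot\mathbf v'=G(\cN)$. Additivity fails for these weights, so Theorem~\ref{thm:main} implies that \eqref{eq:range} fails. As $\mathbf v'$ is dominated by the values of an optimal ensemble, $v_1'\le\ln2+o(1)$ and $v_2'\le o(1)$. Finally,
\[
G(\cN)+\theta/3\le\mathbf w\cdot\mathbf v\le(1+\alpha)\ln2\le G(\cN)+O(\epsilon L).
\]
The middle inequality is the dimension bound, and the last uses the ensemble $\{\pi\}$. Thus $\theta=o(1)$, and $v_1<\ln2+r$ and $v_2<r$ once $\epsilon$ is small enough in terms of $r$.
\end{proof}

\section{A superadditive channel built from dephasing and erasure}\label{sec:counter}

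The threshold in \eqref{eq:range} is optimal up to its logarithmic factor.

\begin{theorem}\label{thm:counter}
For every small $\epsilon>0$, there is an $\epsilon$-noisy channel $\cN$, with input dimension $4$ and output dimension $10$, such that $G(\cN\otimes\cN)>2G(\cN)$ for $\alpha=0$ and some $\beta\in[\epsilon/4,\epsilon]$.
\end{theorem}

For small $\epsilon$, the classical and quantum capacities of this channel are both single-letter \cite{BLL,MF,ZF}. The idea is that, in one direction of the trade-off, a weak erasure channel plays the part of the $50\%$ erasure channel of Smith and Yard \cite{SY}. The gain comes from a logarithmic singularity, as in Ref.~\cite{Sid}.

\begin{proof}
Let $q=\epsilon/4$, $\alpha=0$, and $\beta=q/(1-q)$. The input space is $\mathbb C^2\oplus\mathbb C^2$. The channel first applies $\sigma_Z\oplus I$ with probability $q^2$. Then, with probability $3q$, it measures which block is occupied and announces the result. In that event it also erases the qubit, with probability $1/6$ in the first block and $1/3$ in the second.

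Up to reversible processing of the output, the first block is the channel $\cN_1$ that dephases with probability $q^2$ and then erases with probability $q/2$. The second block is the erasure channel $\cN_2$ with erasure probability $q$.

\emph{Reduction to the blocks.} Suppose that an ensemble member has block weights $w$ and $1-w$. Replace it by its two blocks, and record the block in $X$. This cannot lower $H(B)$. It lowers the member's contribution to $H(B|X)$ by at most $h(w)$. It lowers the contribution to $H(E|X)$ by at least $3qh(w)$, because the environment is insensitive to coherence between the blocks and learns the block with probability $3q$. Since $\beta\le3q$, the objective does not decrease. Hence
\[
G(\cN)=\max_w\ (1-\beta)h(w)+wG(\cN_1)+(1-w)G(\cN_2),
\]
and the maximizer lies in $(0,1)$. For two uses, we may choose the two blocks independently with these weights and use an optimal ensemble for each pair of blocks. It thus suffices to prove that $G(\cN_1\otimes\cN_2)>G(\cN_1)+G(\cN_2)$.

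\emph{The erasure channel as a side channel.} Because $\beta(1-q)=q$, the conditional entropies of the input cancel in the objective for $\cN_2$. This gives $G(\cN_2)=(1-\beta)(1-q)\ln2$. Given any ensemble on $A_1A_2$, apply a uniformly random Pauli operator to $A_2$ and record it in $X$. Expanding over the erasure flag shows that the objective for $\cN_1\otimes\cN_2$ equals
\begin{equation}\label{eq:gain}
(\text{objective of the $A_1$ marginals for }\cN_1)+G(\cN_2)+q\big[H(A_2|B_1X)-H(A_2|E_1X)\big].
\end{equation}

\emph{A correlated input.} Pure-state ensembles for $\cN_1$ achieve at most $(1-\beta)(1-q/2)\ln2$. The ensemble $\{\pi\}$ achieves at least $(1-q)\ln2-h(q^2)$, which is larger for small $q$. An optimal ensemble for $\cN_1$ therefore contains a full-rank state $\rho$. Append $|0\rangle$ to all its other members, and apply to $\rho$ the isometry
\[
|\phi\rangle\mapsto\cos\theta\,|\phi\rangle|0\rangle+\sin\theta\,\sigma_Z|\phi\rangle|1\rangle .
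\]
We fix $q$ and let $\theta\to0$, so implicit constants may now depend on $q$. The $A_1$ marginal moves by $O(\theta^2)$, and the first term of \eqref{eq:gain} is $G(\cN_1)-O(\theta^2)$.

The span of the Kraus operators of $\cN_1$ is invariant under right multiplication by $\sigma_Z$. Hence its isometric extension satisfies $V\sigma_Z=(I\otimes\tilde Z)V$ for some operator $\tilde Z$ on $E_1$. Let $\Sigma$ be the environment state for the input $\rho$. The state of $E_1A_2$ then has the same nonzero spectrum as
\[
\Sigma^{1/2}\big(\cos^2\theta\,I+\sin^2\theta\,\tilde Z^\dagger\tilde Z\big)\Sigma^{1/2}.
\]
It follows that $H(A_2|E_1)=O(\theta^2)$.

For the receiver, data processing in the unerased branch gives
\[
H(A_2|B_1)\ge(1-q/2)H(A_2|A_1)+(q/2)H(A_2).
\]
Here $H(A_2|A_1)=H(\rho)-H(A_1)=O(\theta^2)$. The state of $A_2$ has determinant $\sin^2\theta\cos^2\theta\,(1-(\Tr\rho\sigma_Z)^2)$, and the last factor is positive because $\rho$ has full rank. So $H(A_2)$ is of order $\theta^2\ln(1/\theta)$. For small $\theta$, this gain outweighs all the losses in \eqref{eq:gain}.
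\end{proof}

By continuity, the strict inequality persists for small $\alpha>0$, that is, for finite parameters $\lambda,\mu$ in the formula of Ref.~\cite{WH}.

\section{Conclusion}

We reduced additivity of the dynamic capacity formula at low noise to a stability estimate for one channel use. The estimate holds for every sufficiently low-noise channel outside a narrow cone of directions, and in every direction for sufficiently weak amplitude damping. Combining dephasing with erasure, by contrast, can destroy additivity at arbitrarily low noise.

Several questions remain. Our argument needs $\ln(1/\epsilon)$ to exceed a large constant, so the thresholds $\epsilon_0$ and $\gamma_0$ that it provides are extremely small. We conjecture that the region in Theorem~\ref{thm:ad} is correct for all $\gamma\le1/2$. We also do not know whether the depolarizing channel is additive on the part of its region that Corollary~\ref{cor:dep} omits.

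Finally, Theorems~\ref{thm:main} and~\ref{thm:counter} place the width of the exceptional cone between the orders $\epsilon$ and $\epsilon\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. A version of Lemma~\ref{lem:tc} with no charge for nearly singular marginals would be a natural step toward closing this gap.

\begin{thebibliography}{99}
\bibitem{Shor} P. W. Shor, The classical capacity achievable by a quantum channel assisted by limited entanglement, arXiv:quant-ph/0402129 (2004).
\bibitem{DS} I. Devetak and P. W. Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. 256, 287 (2005).
\bibitem{HW} M.-H. Hsieh and M. M. Wilde, Trading classical communication, quantum communication, and entanglement in quantum Shannon theory, IEEE Trans. Inf. Theory 56, 4705 (2010).
\bibitem{WH} M. M. Wilde and M.-H. Hsieh, The quantum dynamic capacity formula of a quantum channel, arXiv:1004.0458 (2010).
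\bibitem{BHTW} K. Br\'adler, P. Hayden, D. Touchette, and M. M. Wilde, Trade-off capacities of the quantum Hadamard channels, Phys. Rev. A 81, 062312 (2010).
\bibitem{ZZS} E. Y. Zhu, Q. Zhuang, and P. W. Shor, Superadditivity of the classical capacity with limited entanglement assistance, arXiv:1704.06955 (2017).
\bibitem{ZZHS} E. Y. Zhu, Q. Zhuang, M.-H. Hsieh, and P. W. Shor, Superadditivity in trade-off capacities of quantum channels, arXiv:1708.04314 (2017).
\bibitem{LLS} F. Leditzky, D. Leung, and G. Smith, Dephrasure channel and superadditivity of coherent information, Phys. Rev. Lett. 121, 160501 (2018).
\bibitem{LKDW} F. Leditzky, E. Kaur, N. Datta, and M. M. Wilde, Approaches for approximate additivity of the Holevo information of quantum channels, Phys. Rev. A 97, 012332 (2018).
\bibitem{GF} V. Giovannetti and R. Fazio, Information-capacity description of spin-chain correlations, Phys. Rev. A 71, 032314 (2005).
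\bibitem{TZBW} Z. Tang, C. Zhu, G. Bai, and X. Wang, Classical capacity and entanglement cost of the amplitude damping channel, arXiv:2609.28592 (2026).
\bibitem{BLL} S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith, and M. Tomamichel, Single-letter quantum capacity of low-noise channels, arXiv:2612.22841 (2026).
\bibitem{MF} H. Mao and K. Fang, Quantum capacity of all low-noise channels: exact solution and high orders, arXiv:2612.20522 (2026).
\bibitem{ZF} M. Zhang and K. Fang, Classical capacity of low-noise quantum channels, arXiv:2612.28529 (2026).
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19, 385 (2008).
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. ACM-SIAM SODA (2012).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Product-state approximations to quantum states, Commun. Math. Phys. 342, 47 (2016).
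\bibitem{HP} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. 143, 99 (1991).
\bibitem{MP} A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, IEEE Trans. Inf. Theory 64, 5704 (2018).
\bibitem{SY} G. Smith and J. Yard, Quantum communication with zero-capacity channels, Science 321, 1812 (2008).
\bibitem{Sid} V. Siddhu, Entropic singularities give rise to quantum transmission, Nat. Commun. 12, 5750 (2021).
\end{thebibliography}

\end{document}
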